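# A Direct Approach to Compare Architectures in Decentralized Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The architecture of a decentralized discrete-event system is the rule that fuses the decisions of its agents into one. Ritsuka and Rudie proved that, for a fixed set of agents, every observation problem solvable under a rule $f$ is solvable under a rule $f'$ exactly when there is a morphism from the decision graph of $f$ to that of $f'$. Their proof passes through a second family of graphs, a solvability theorem and an encoding lemma. We give a proof of a few lines that needs none of these: the rule $f$ is already an observation problem, and its solutions under $f'$ are the morphisms. As in the original statement, alphabets and observation functions are unrestricted. A short supplement shows that natural projections suffice, with one letter per agent when $f$ has countably many decisions.

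**Keywords:** Discrete-event systems, Decentralized observation, Supervisory control, Fusion rules

## 1. Introduction

What a group of decentralized agents can achieve depends both on what each agent observes and on how their decisions are combined.

Many ways of combining decisions have been studied, among them the conjunctive architecture [Cie+88; RW92], the disjunctive architecture [PKK97], and their extensions [YL02; YL04; KT07]. Each new architecture raises the question of whether it solves all the problems that an older one does. Testing solvability itself can be difficult: Yin [Yin26] shows it to be undecidable for finite-state plants with two agents and the exclusive-or rule.

Ritsuka and Rudie [RR22a, Theorem 4.1] reduced the comparison of two architectures to the existence of a morphism between their *decision graphs*. Their proof, the only one known to us, has the following steps.

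1. An *observation graph* is attached to each problem.
2. A problem is shown to be solvable exactly when its observation graph has a morphism to the decision graph [RR22a, Theorem 3.5].
3. Each decision graph is shown to be isomorphic to an observation graph [RR22a, Lemma 4.2]. This is done with an alphabet of tagged decisions, and again with a prefix-free code to obtain a finite alphabet for countably many decisions.
4. Morphisms are composed with one another and with the isomorphism.

These steps convert problems into graphs, and then have to convert a graph back into a problem. Both conversions can be avoided. A morphism acts on the decision of each agent separately, so it is described by a single equation. That equation is the definition of a solution, for the problem whose specification is the fusion rule itself.

The idea of testing one rule on a problem derived from the other is due to Ritsuka and Rudie. It parallels the canonical database of Chandra and Merlin [CM77]. Maps that act on each party's input separately are familiar as the rectangular reductions of communication complexity [BFS86]. Our contribution is the shorter proof, and we claim neither these ideas nor the theorem.

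The paper is arranged as follows.

- Section 2 gives the definitions needed to state the theorem.
- Section 3 proves the theorem, using no earlier result, and illustrates it.
- Appendix A treats natural projections and finite alphabets. The proof of the theorem does not depend on it.

## 2. Decentralized Problems

We work in the setting of [RR22a] and consider observation problems. Their relation to control problems is explained in [RR22b].

Fix agents $1,\dots,n$. A *fusion rule* is a function $f\colon\mathcal D\to\{0,1\}$, where $\mathcal D\subseteq D^n$ and $D$ is a set of local decisions. We write $d_i$ for the $i$-th component of a tuple $d$, and put $D_i=\{d_i\mid d\in\mathcal D\}$. An equation that gives a value of a fusion rule is understood to assert also that the argument lies in the rule's domain.

**Problem 2.1 (Decentralized Observation Problem).** An *instance* consists of an alphabet $\Sigma$, languages $K\subseteq L\subseteq\Sigma^*$, and observation functions $P_1,\dots,P_n$ on $\Sigma^*$. A *solution under $f$* consists of functions $f_i\colon P_i(L)\to D$ such that, for all $s\in L$,

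$$
f\bigl(f_1P_1(s),\dots,f_nP_n(s)\bigr)=
\begin{cases}1&\text{if } s\in K,\\ 0&\text{if } s\in L-K.\end{cases}
\tag{1}
$$

The observation functions are arbitrary, and neither $\Sigma$ nor $D$ is required to be finite.

**Problem 2.2 (Permissiveness).** Let $\mathcal O_f$ be the class of instances that have a solution under $f$. Given rules $f$ and $f'$, determine whether $\mathcal O_f\subseteq\mathcal O_{f'}$. When this holds, $f'$ is *at least as permissive* as $f$.

**Definition 2.3 (Decision Graph and Morphism [RR22a]).** The *decision graph* of $f$ is the complete graph on $\mathcal D$ in which the node $d$ has colour $f(d)$ and the edge joining $d$ and $e$ has colour $\{i\mid d_i\ne e_i\}$.

Let $f'\colon\mathcal D'\to\{0,1\}$ be a second rule, with $\mathcal D'\subseteq (D')^n$. A *morphism* is a map $g\colon\mathcal D\to\mathcal D'$ such that, for all $d,e\in\mathcal D$:

- **GM-1:** $f'(g(d))=f(d)$.
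- **GM-2:** $\{i\mid g(d)_i\neq g(e)_i\}\subseteq\{i\mid d_i\ne e_i\}$.

## 3. A Direct Approach to Compare Fusion Rules

The following is the main theorem of [RR22a].

**Theorem 3.1.** *Let $f$ and $f'$ be fusion rules for the same $n$ agents. Then $\mathcal O_f\subseteq\mathcal O_{f'}$ if and only if there is a morphism from the decision graph of $f$ to the decision graph of $f'$.*

**Proof.** GM-2 says that $d_i=e_i$ implies $g(d)_i=g(e)_i$, that is, $g(d)_i$ is a function of $d_i$ alone. So a morphism is the same thing as a family of functions $g_i\colon D_i\to D'$ with

$$
f'\bigl(g_1(d_1),\dots,g_n(d_n)\bigr)=f(d)\qquad\text{for all } d\in\mathcal D.
\tag{2}
$$

($\Leftarrow$): If the functions $f_i$ solve an instance under $f$, then the functions $g_if_i$ solve it under $f'$. To see this, put $d=(f_1P_1(s),\dots,f_nP_n(s))\in\mathcal D$ in (2).

($\Rightarrow$): Take the tuples in $\mathcal D$ as the events, and let agent $i$ see the $i$-th component of each event. Let $L=\mathcal D$ consist of the strings of length one, and let $K=f^{-1}(1)$. For $d\in L$ we have $P_i(d)=d_i$, and the right side of (1) is $f(d)$. Hence the identity functions solve this instance under $f$. By hypothesis it also has a solution $g_1,\dots,g_n$ under $f'$, and equation (1) for that solution is equation (2). ∎

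The construction in [RR22a] gives somewhat more than the theorem states: it uses only natural projections, and a finite alphabet when there are countably many decisions. This can also be obtained directly, with $n$ letters in place of the $2n$ used there.

**Proposition 3.2.** *Theorem 3.1 remains true when only instances with natural projections are admitted. If $\mathcal D$ is countable, the instances may further be restricted to alphabets of $n$ letters. If $\mathcal D$ is finite, they may in addition be restricted to finite languages.*

The proof is in Appendix A, together with an example showing that the countability assumption cannot be dropped.

Equation (2) also lets us compare architectures without drawing their graphs. The next two examples recover known comparisons. In both, $n\ge2$.

**Example 3.3.** The conjunctive and disjunctive rules on $\{0,1\}^n$ are incomparable [YL02; RR22a, Example 4.5]. Suppose that

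$$g_1(d_1)\lor\dots\lor g_n(d_n)=d_1\land\dots\land d_n\qquad\text{for all } d\in\{0,1\}^n.$$

Taking $d=(1,\dots,1)$ gives an agent $j$ with $g_j(1)=1$. If $d_j=1$ and all other components are $0$, the left side is then $1$ and the right side is $0$. So there is no morphism from conjunction to disjunction. Exchanging $0$ with $1$ and $\land$ with $\lor$ excludes a morphism in the other direction.

**Example 3.4.** The C&P∧D&A rule has the decisions $0$, $1$ and $\mathrm{dk}$ (“don't know”). It is defined on the tuples that contain exactly one of the two values $0$ and $1$, and it returns that value. Let every $g_i$ fix $0$ and $1$ and send $\mathrm{dk}$ to $1$. Then (2) holds with $f'$ the conjunctive rule.

A morphism in the reverse direction would have $g_j(1)=1$ for some $j$, as in Example 3.3. No tuple with $d_j=1$ could then be sent to a tuple with output $0$. Hence the conjunctive rule is strictly more permissive, as found in [RR22a, Example 4.3].

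## 4. Conclusion

A fusion rule can be read both as a way of solving observation problems and as an observation problem in its own right. With the second reading, the comparison theorem of Ritsuka and Rudie follows from one substitution in each direction.

The theorem then has a plain operational meaning. A rule $f'$ is at least as permissive as $f$ exactly when each agent can translate its own decisions for $f$ into decisions for $f'$, without consulting the other agents and without changing the fused result.

## A. Appendix

**Proof of Proposition 3.2.** The direction ($\Leftarrow$) was proved one instance at a time, so it holds for any class of instances.

For ($\Rightarrow$), choose pairwise disjoint alphabets $\Sigma_i$ and injections $w_i\colon D_i\to\Sigma_i^*$. A copy of $D_i$ always serves as $\Sigma_i$. If $\mathcal D$ is countable, a single letter $a_i$ serves, with the $k$-th decision sent to $a_i^k$.

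Let $\Sigma=\bigcup_i\Sigma_i$, and let $P_i$ be the natural projection onto $\Sigma_i^*$. For $d\in\mathcal D$ put $s_d=w_1(d_1)\cdots w_n(d_n)$. Then $P_i(s_d)=w_i(d_i)$, so $s_d$ determines $d$. Set

$$L=\{s_d\mid d\in\mathcal D\},\qquad K=\{s_d\mid f(d)=1\}.$$

These languages are finite if $\mathcal D$ is. The functions $w_i^{-1}$ solve this instance under $f$. It therefore has a solution $f'_1,\dots,f'_n$ under $f'$, and the functions $g_i=f'_iw_i$ satisfy (2). ∎

**Example A.1.** For the conjunctive rule with two agents, the construction gives $L=\{\varepsilon,a,b,ab\}$ and $K=\{ab\}$, where agent 1 sees $a$ and agent 2 sees $b$. A two-agent rule is at least as permissive as conjunction exactly when it solves this one instance.

**Example A.2.** When $\mathcal D$ is uncountable, finite alphabets need not suffice. Let $n=2$. Let $f$ on $\mathbb R^2$ and $f'$ on $\mathbb N^2$ each return $1$ exactly when the two decisions are equal.

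Over a finite alphabet $L$ is countable, so a solution under $f$ uses only countably many real numbers. Composing both local decision functions with one injection of these numbers into $\mathbb N$ gives a solution under $f'$.

There is nevertheless no morphism. Equation (2) would force $g_1(x)=g_2(x)$ for all $x$, and $g_1(x)\ne g_2(y)$ for all $x\ne y$. Then $g_1$ would be an injection of $\mathbb R$ into $\mathbb N$.
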